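# Planning to Attack Federated Learning: Tight Bounds on the Value of Planning and the Cost of Removing It

Claude

*Autonomous unpublished manuscript*

## Abstract

Attacks trained by reinforcement learning damage federated learning (FL) far more than myopic attacks. We determine how much of this advantage requires sequential planning. We compare the optimal attack policy with the best static attack, which injects the same bias in every epoch, and ask how much more influence the static attacker needs to catch up. Let $n$ be the smaller of the dimension $d$ and the logarithm of the condition number $\kappa$. When the attackers' influence is symmetric and independent of the current model, the worst-case answer is $\Theta(\sqrt n)$ for quadratic losses, $\Theta(n)$ for convex losses of bounded growth, and $\Theta(\sqrt\kappa)$ for general strongly convex losses. For least squares, planning multiplies the minimax error of robust aggregation by the number of scales in the Hessian spectrum. We then ask whether an adaptive server can remove the advantage. For smooth nonconvex losses, a server that observes only aggregated gradients can do so, but it needs exponentially many epochs in $d$.

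## 1 Introduction

Federated learning systems are commonly protected by robust aggregation rules such as Krum [2], the coordinate-wise median and trimmed mean [3], and the geometric median [4]. These rules are usually tested against attacks that optimize one epoch at a time [5, 6]. Li, Sun and Zheng [1] instead modeled poisoning as a Markov decision process (MDP) whose objective is the final loss. Their learned policies beat myopic baselines by wide margins, and they concluded that FL needs adaptive defenses.

Two questions remain. A learned policy may win because it finds a better direction in which to push the model, or because it varies its pushes over time. In the first case, a search over static attacks is a sound test of a defense. In the second, the tester must solve a control problem. *How much can planning add? And can an adaptive server take that advantage away?*

**Our contributions.** We measure the value of planning by an *exchange rate*: the factor by which a static attacker's influence must grow to match the optimal policy.

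First, we determine the worst-case exchange rate, up to constants, for three classes of losses (Theorem 1). Here $n=\min\{d,1+\log_2\kappa\}$.

| Strongly convex losses | Exchange rate |
|---|---|
| Quadratic | $\Theta(\sqrt n)$ |
| Bounded growth exponent | $\Theta(n)$ |
| Arbitrary | $\Theta(\sqrt\kappa)$ |

Second, we show that the quadratic bound is attained by ordinary least squares, and that no translation-equivariant aggregation rule or step-size schedule avoids the resulting error (Theorem 2). Third, for each fixed defense we find the exact worst-case exchange rate over all smooth losses (Theorem 3). Fourth, we give three defenses that reduce the exchange rate to a constant (Theorem 4). We prove that, in general, no server using only aggregated gradients can do so in subexponentially many epochs (Theorem 5).

## 2 Related Work

**Poisoning attacks and defenses.** Poisoning is treated as a control problem in [1, 7]. The theorem of [1] bounds the effect of simulator error under plain averaging and does not compare classes of attacks. PoisonedFL [8] shows empirically that consistent pushes are very effective. Karimireddy et al. [9] prove that defenses without memory have a positive error floor. Later analyses [10, 11, 12] give error bounds, many of them tight, when the aggregation error is bounded in Euclidean norm. By Theorem 3, planning has no value when the set of possible errors is a Euclidean ball, so that abstraction cannot answer our questions.

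**Strategizing against learners.** Deng, Schneider and Sivan [13] compare dynamic and static strategies against no-regret learners in finite games. Our comparison is in the same spirit. Hazan and Kakade [14] relate deterministic calibration to equilibrium computation, which parallels Theorem 5.

**Techniques.** The logarithm for quadratics reflects the failure of maximal regularity in the supremum norm [15]. Comparing the last iterate with earlier iterates is due to Shamir and Zhang [16], and matching multiscale examples are due to Harvey et al. [17]. Koren and Segal [18] asked how that effect depends on dimension. We recall that an answer of order $\min\{d,\log H\}$ for $H$ subgradient steps has been announced. Lemma 3 is a close relative of these results, and we claim no novelty for its technique. We also use the two-point mixture argument of robust statistics [19], imitation games [20], and query lower bounds for fixed points [21, 22].

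## 3 Approach Overview

In this section, we describe the FL system, the threat model, and the quantities that we compare. We write $\mathbb B$ for the Euclidean unit ball.

**Federated learning.** A server and $K$ workers minimize an $L$-smooth loss $f:\mathbb R^d\to\mathbb R$ with minimum value $0$. In epoch $t$, the server aggregates the workers' messages into a vector $G^t$ and sets $\theta^{t+1}=\theta^t-\eta G^t$, where $\eta\le1/L$. When $f$ is $\mu$-strongly convex, we put its minimizer at the origin and set $\kappa=L/\mu$.

**Threat model.** There are $M$ cooperating attackers, who maximize $\mathbb Ef(\theta^H)$ as in [1]. The *influence set* $U(\theta)$ consists of all values of $\mathbb E[\nabla f(\theta)-G]$ that they can produce in one epoch at $\theta$. It is convex because they can randomize. Our upper bounds allow the attackers to see the benign messages. Our attacks need only knowledge of the system.

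**Assumption 1.** *The influence set is a fixed compact set $U$, and $\mathbb E\|\nabla f(\theta)-G\|^2\le\nu^2$ under every attack.*

The set is independent of $\theta$ whenever the rule is translation-equivariant and the law of the benign deviations from $\nabla f(\theta)$ does not depend on $\theta$. All the rules in [2, 3, 4] are translation-equivariant. The condition on deviations holds for generalized linear models with shared covariates and arbitrary worker-specific labels. If only $U\subseteq U(\theta)\subseteq\Gamma U$ holds, the upper bounds in Theorem 1 remain valid with an extra factor $\Gamma$.

**Assumption 2.** $U=-U$.

This holds for odd rules when the benign deviations are jointly symmetric.

**Planning attacks.** Consider the mean dynamics

$$\theta^{t+1}=\theta^t-\eta\big(\nabla f(\theta^t)-u_t\big),\qquad u_t\in U,\tag{1}$$

started at a minimizer. Let $V_{\rm plan}(U)$ be the supremum of $f(\theta^H)$ over all horizons and all sequences $(u_t)$. For strongly convex losses, Lemma 1 shows that this is the long-horizon value of the stochastic MDP, up to an error that vanishes with $\eta$.

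**Static attacks.** A static attack uses the same $u$ in every epoch, so its rest points satisfy $\nabla f(\theta)=u$. Define

$$V_{\rm stat}(U)=\sup\{f(\theta):\nabla f(\theta)\in U\}.$$

For strongly convex $f$, this is exactly the best limiting loss of a static attack. The *exchange rate* is

$$\rho(f,U)=\inf\{\rho\ge0:V_{\rm plan}(U)\le V_{\rm stat}(\rho U)\}.$$

## 4 The Value of Planning

### 4.1 The worst case over defenses

A loss has *growth exponent* $p\ge2$ if $\langle\nabla f(\theta),\theta\rangle\le pf(\theta)$ for all $\theta$. Quadratics have $p=2$. Regularized logistic regression has $p=2+z_{\max}$, where $z_{\max}$ is the largest absolute logit at the optimum (Appendix B.1).

For a matrix $A$ with spectrum in $[\mu,L]$, let $N(A)$ count the intervals $[2^j\mu,2^{j+1}\mu)$ that contain an eigenvalue. Note that $N(A)\le n$.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold and $f$ is $\mu$-strongly convex. There is an absolute constant $c>0$ such that the following hold for all $d$, $\kappa$ and $\eta\le1/L$.*

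*(a) If $f(\theta)=\frac12\theta^\top A\theta$, then $\rho(f,U)\le2\sqrt{N(A)}$. For every $A$, some $U$ has $\rho(f,U)\ge\sqrt{N(A)}/6$.*

*(b) If $f$ has growth exponent $p$, then $\rho(f,U)\le4p(n+1)$. Some instance with $p=2$ has $\rho(f,U)\ge cn$.*

*(c) In general, $\rho(f,U)\le\sqrt\kappa$. For $d\ge2$, some instance with the coordinate-wise median and one attacker has $\rho(f,U)\ge c\sqrt\kappa$.*

The proof is in Appendix B. Part (a) says that $V_{\rm plan}\le4N(A)V_{\rm stat}$ for quadratics. A myopic attack can be worse than a static one by the much larger factor $\kappa$ (Appendix B.2). For quadratics, therefore, a better direction can gain a polynomial factor, while timing gains only a logarithmic one.

Part (a) also gives a horizon-free guarantee for inaccurate simulators. Suppose the attackers know $U$ and learn a matrix $\widetilde A$ with $A/b\preceq\widetilde A\preceq bA$. The static attack maximizing $u^\top\widetilde A^{-1}u$ then achieves a limiting loss of at least $V_{\rm plan}/(4b^2N(A))$.

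### 4.2 Least squares under every aggregation rule

Consider least squares with shared covariates and fresh Gaussian label noise. The loss is $\frac12\theta^\top A\theta$, and the benign deviations are independent $\mathcal N(0,\sigma^2A)$ vectors. All workers participate, and $M=\epsilon K$.

**Theorem 2.** *(a) Take any permutation-invariant, translation-equivariant rule satisfying Assumption 1, with $M\ge12\log\big(3+12K\nu/(\sigma\sqrt\mu)\big)$. Then*

$$V_{\rm plan}\ge\frac{\epsilon^2\sigma^2N(A)}{1152},\qquad V_{\rm stat}\ge\frac{\epsilon^2\sigma^2}{32}.$$

*The first bound also holds for the final iterate of every schedule with $\eta_t\le1/L$ and $\sum_t\eta_t\ge1/\mu$.*

*(b) For fixed $\epsilon\in(0,1/4]$ and sufficiently large $K$, some such rule has $V_{\rm plan}\le C\epsilon^2\sigma^2N(A)$ and $V_{\rm stat}\le C\epsilon^2\sigma^2$, where $C$ is absolute.*

The proof is in Appendix C. The attack is explicit: it displaces the flattest eigendirection first and moves to stiffer ones as the end of training approaches. Each displacement is made before the earlier ones have relaxed. For a power-law spectrum with fixed exponent, this multiplies the minimax error by $\Theta(\log d)$.

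### 4.3 The worst case over losses

We now fix the defense and allow arbitrary losses. Let $U$ be symmetric with nonempty interior, gauge $\|\cdot\|_U$ and support function $h_U$. Define

$$\rho^*(U)=\max_{g\ne0}\frac{\|g\|_U\,h_U(g)}{\|g\|^2}.$$

**Theorem 3.** *Consider the small-step dynamics $\dot\theta=-\nabla f(\theta)+u(t)$. Every smooth loss, convex or not, satisfies $V_{\rm plan}(U)\le V_{\rm stat}(\rho^*(U)U)$. For every $\rho<\rho^*(U)$, the ratio $V_{\rm plan}(U)/V_{\rm stat}(\rho U)$ is unbounded over smooth, coercive, convex losses.*

The proof is in Appendix D. Under isotropic Gaussian noise, the influence sets of Krum and the geometric median are balls, and $\rho^*=1$. For the coordinate-wise median and trimmed mean they are cubes, and $\rho^*=(1+\sqrt d)/2$. The value of planning comes from the mismatch between the geometry of the rule and that of the optimizer.

## 5 Limits of Adaptive Defenses

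A *black-box defense* broadcasts arbitrary models, observes the aggregated gradients $G^t=\nabla f(\theta^t)-u_t$, and outputs a model $\widehat\theta$. It may use randomness, its entire history, and unlimited computation. This includes server momentum, adaptive step sizes, restarts and iterate averaging.

**Theorem 4.** *Under the mean dynamics, the following hold against every attack.*

*(a) If $f$ is strongly convex with growth exponent $p$, the average of the iterates of (1) has loss at most $V_{\rm stat}(pU)$.*

*(b) If the server knows $U=-U$, it can reach loss at most $V_{\rm stat}(2U+\gamma\mathbb B)$ from any $\theta^0$ in $\lceil2Lf(\theta^0)/\gamma^2\rceil$ epochs.*

*(c) Suppose $\langle\nabla f(\theta)-u,\theta\rangle\ge\gamma R$ whenever $\|\theta\|=R$ and $u\in U$. Without knowing $U$, the server can reach loss at most $V_{\rm stat}(U+\gamma\mathbb B)$ in $(1+4RL/\gamma)^d$ epochs.*

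Parts (b) and (c) need no convexity. Part (c) shows that planning is essentially worthless against a server with unlimited time. Its exponential cost cannot be avoided.

**Theorem 5.** *There is an absolute $c>0$ with the following property. Let $d$ be large and even, $\rho\ge1$, and $\delta\in(0,1)$. For every black-box defense using at most $2^{cd}$ epochs, there is an FL system with the coordinate-wise median, one attacker, and a coercive $\mathrm{poly}(d,\rho,1/\delta)$-smooth loss such that*

$$V_{\rm stat}(\rho U)\le\delta,\qquad\text{while some attack policy forces}\quad\mathbb Ef(\widehat\theta)\ge c.$$

Both proofs are in Appendix E. A static attack only tilts the loss, so the server still faces an optimization problem. A planner can present the gradient field of a two-player game without revealing which player's loss is the true one. To be safe in both cases, the server must find an equilibrium.

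## 6 Conclusion

We have determined the worst-case value of planning in the attacker's MDP of [1] for model-independent influence sets. Static attacks are a sound test, up to a logarithmic factor in influence, for convex losses of bounded growth. Outside that class they can be badly misleading, and for nonconvex losses no efficient black-box defense closes the gap. Knowledge of the influence set does close it.

Two questions remain open. We do not know whether Theorem 5 extends to convex losses. Our bounds also do not cover influence sets that vary by unbounded factors along the trajectory.

# Appendix

## A Broader Impact

These results identify when a robustness evaluation can be trusted. The attacks are stated in idealized models, and Theorem 4 gives countermeasures.

## B Proof of Theorem 1

### B.1 Preliminaries

**Lemma 1.** *Let $f$ be $\mu$-strongly convex. Run any policy in the stochastic system from $\theta^0$, and let $u_t$ be the conditional mean of $\nabla f(\theta^t)-G^t$. Let $\bar\theta^t$ follow (1) from the origin with the same $u_t$. Then*

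$$\mathbb E\|\theta^H-\bar\theta^H\|^2\le e^{-\eta\mu H}\|\theta^0\|^2+\eta\nu^2/\mu.$$

*Proof.* A gradient step contracts distances by $1-\eta\mu$, and the remaining noise has conditional mean zero. The mean squared distance therefore satisfies $D_{t+1}\le(1-\eta\mu)D_t+\eta^2\nu^2$. ∎

Since $\sqrt f$ is $\sqrt{L/2}$-Lipschitz, this transfers bounds on (1) to all feedback policies.

**Realizing influence sets.** Every symmetric compact convex $U$ is an influence set. Take at least two benign workers that send $\nabla f$, one attacker, and the rule $\bar g+\Pi_U\big(\sum_k(g_k-\bar g)\big)$. Here $\bar g$ is the coordinate-wise median and $\Pi_U$ is Euclidean projection.

The median itself realizes any box $\prod_i[-b_i,b_i]$. Give half of the benign workers the loss $f+\langle b,\cdot\rangle$, give the other half $f-\langle b,\cdot\rangle$, and add one attacker.

**Three inequalities.** Smoothness and $\eta\le1/L$ give

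$$f(\theta^{t+1})\le f(\theta^t)-\tfrac\eta2\|\nabla f(\theta^t)\|^2+\tfrac\eta2\|u_t\|^2.\tag{2}$$

The update (1) is a gradient step on $f-\langle u_t,\cdot\rangle$. For convex $f$, the standard three-point inequality gives, for every $z$,

$$\|\theta^{t+1}-z\|^2\le\|\theta^t-z\|^2-2\eta\big[f(\theta^{t+1})-f(z)-\langle u_t,\theta^{t+1}-z\rangle\big].\tag{3}$$

Suppose $f$ is strongly convex with growth exponent $p$. For $u\in U$, the function $\rho\langle u,\cdot\rangle-f$ is maximized at the point $z$ with $\nabla f(z)=\rho u$. Its value there is at most $(p-1)f(z)$. Hence, for all $\theta$,

$$\rho\langle u,\theta\rangle\le f(\theta)+(p-1)V_{\rm stat}(\rho U).\tag{4}$$

**Logistic regression.** The excess loss is a quadratic plus an average of terms $g(s)=\varphi(z+s)-\varphi(z)-s\varphi'(z)$. Here $\varphi(z)=\log(1+e^z)$, $z$ is the optimal logit, and $s$ is linear in $\theta$. We have $|g'''|\le g''$, and $sg'''(s)>0$ only when $|s|<|z|$. Thus $sg'''\le|z|g''$. Integrating twice gives $sg'\le(2+|z|)g$, which is the claimed growth exponent.

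### B.2 Quadratic losses

**Lemma 2.** *Let $f=\frac12\theta^\top A\theta$, and allow any steps $\eta_t\le1/L$. For every $U$, symmetric or not, $f(\theta^H)\le4N(A)V_{\rm stat}(U)$. If $U=A^{1/2}\mathbb B$ and $\sum_t\eta_t\ge1/\mu$, some attack achieves $\|A^{1/2}\theta^H\|\ge\sqrt{N(A)}/6$.*

*Proof.* Put $w_t=A^{-1/2}u_t$, so that $\|w_t\|^2\le2V_{\rm stat}(U)$. Then

$$A^{1/2}\theta^H=\sum_{t<H}q_t(A)w_t,\qquad q_t(\lambda)=\eta_t\lambda\prod_{t<s<H}(1-\eta_s\lambda).$$

For an eigenvalue $\lambda\in[b,2b)$ we have $0\le q_t(\lambda)\le2q_t(b)$. Also $\sum_tq_t(b)\le1$, by telescoping. Each occupied dyadic interval therefore contributes at most $8V_{\rm stat}(U)$ to $\|A^{1/2}\theta^H\|^2$. This proves the upper bound.

For the attack, group the occupied intervals by their index modulo 4 and take the largest group. This gives eigenvalues $\lambda_1>\dots>\lambda_J$ with $J\ge N(A)/4$ and $\lambda_j\le\lambda_{j-1}/8$. Let $v_j$ be corresponding unit eigenvectors.

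Let $S_j$ be the shortest final segment of epochs whose steps sum to at least $1/\lambda_j$, and let $S_0=\emptyset$. The steps in $S_j$ sum to at most $2/\lambda_j$. Play $w_t=v_j$ on $S_j\setminus S_{j-1}$, and play zero before $S_J$. The component of $A^{1/2}\theta^H$ along $v_j$ is

$$\sum_{t\in S_j\setminus S_{j-1}}q_t(\lambda_j)\ge1-e^{-1}-\frac{2\lambda_j}{\lambda_{j-1}}>\frac13,$$

where the fraction involving $\lambda_{j-1}$ is absent for $j=1$. The squared norm is thus at least $J/9$. ∎

Since $V_{\rm stat}(\rho U)=\rho^2V_{\rm stat}(U)$ and $V_{\rm stat}(A^{1/2}\mathbb B)=1/2$, this proves Theorem 1(a).

**Myopic attacks.** Let $d=2$, and let $A$ have unit eigenvectors $v_1,v_2$ with eigenvalues $L>\mu$. Let $U$ be the square with vertices $\pm v_1,\pm v_2$. From any point of $\mathbb Rv_1$, the next loss is maximized by one of $\pm v_1$. The myopic attacker therefore stays on this line and never exceeds $1/(2L)$. The static attack $v_2$ attains $1/(2\mu)$.

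### B.3 Upper bound for convex losses

**Lemma 3.** *Let $f$ be $\mu$-strongly convex, and let $\ell>0$ be the largest loss on a finite trajectory of (1). Put*

$$\delta=\max\{|\langle u,\theta\rangle|:u\in U,\ f(\theta)\le\ell\}.$$

*Then $\ell\le4\delta(n+1)$.*

*Proof.* Truncate the trajectory so that $f(\theta^H)=\ell$. Since $\ell>0$, we have $U\ne\{0\}$ and hence $\delta>0$. For each integer $j\ge0$ with $4\delta j<\ell$, let $t_j$ be the last epoch with loss at most $4\delta j$. Set

$$x_j=\theta^{t_j}-\theta^H,\qquad T_j=\eta(H-t_j)>0.$$

All iterates after $t_j$ have loss strictly above $4\delta j$. When $z$ is an iterate, the inner product in (3) is at most $2\delta$.

*Dependence on $d$.* Sum (3) from $t_j$ to $H-1$. Taking $z=\theta^{t_j}$ gives

$$\|x_j\|^2\le4\delta T_j.$$

Taking $z=\theta^{t_i}$ with $i<j$ gives

$$\|x_i\|^2<\|x_j-x_i\|^2-4\delta T_j.$$

Together these imply $\langle x_i,x_j\rangle<0$. At most $d+1$ vectors in $\mathbb R^d$ have pairwise negative inner products. Hence $\ell\le4\delta(d+1)$.

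*Dependence on $\kappa$.* In the sum with $z=\theta^{t_j}$, the iterates after $t_{j+1}$ exceed $f(z)$ by more than $4\delta$. Thus $0\le4\delta T_j-8\delta T_{j+1}$, so $T_{j+1}\le T_j/2$.

Let $J=\lfloor\ell/(4\delta)\rfloor-1$, and suppose $J\ge1$. Summing (3) from $t_1$ with $z=0$ gives

$$6\delta T_1\le\|\theta^{t_1}\|^2\le8\delta/\mu.$$

The set $\{f\le\ell\}$ contains $\sqrt{2\ell/L}\,\mathbb B$, so $\|u\|^2\le L\delta^2/(2\ell)$ on $U$. The loss rises by at least $4\delta$ between $t_J$ and $H$. By (2), this requires $T_J\ge16\ell/(L\delta)\ge64/L$.

It follows that $2^{J-1}\le T_1/T_J\le\kappa/48$. In all cases, then, $J\le\log_2\kappa$, and $\ell<4\delta(J+2)\le4\delta(2+\log_2\kappa)$. ∎

By symmetry of $U$, some pair attains $\langle u,\theta\rangle=\delta$ with $f(\theta)\le\ell$. Apply (4) to this pair with $\rho=4p(n+1)$:

$$(p-1)V_{\rm stat}(\rho U)\ge\rho\delta-\ell\ge(p-1)\ell.$$

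This proves the upper bound in Theorem 1(b).

### B.4 Lower bound for growth exponent two

On $\mathbb R^m$, define $a_j(x)=\frac8j\sum_{i\le j}x_i$. Let $\mathcal F$ consist of the functionals $\pm a_j$ and $\pm x_j$ for $j\le m$, and let $\|x\|_*=\max_{a\in\mathcal F}a(x)$. Define

$$F(x)=\min_r\Big\{\frac{r^2}2+\frac m2\sum_{a\in\mathcal F}(a(x)-r)_+^2\Big\}+\frac{\|x\|^2}{2m}.$$

This function is $1/m$-strongly convex, $131m^2$-smooth, and homogeneous of degree two. Its growth exponent is therefore 2.

At the minimizing $r$, put $c_a=m(a(x)-r)_+$. The optimality condition gives

$$\sum_ac_a=r\ge\frac m{m+1}\|x\|_*,\qquad\nabla F(x)=\sum_ac_aa+\frac xm.\tag{5}$$

In particular, $F(x)\ge\|x\|_*^2/8$.

Set $\lambda_i=1000^i$, $x_i=\sqrt{\lambda_i}\theta_i$, and $f(\theta)=F(x)$. Let $U=\{(\sqrt{\lambda_i}w_i)_i:\|w\|_1\le66\}$. We may take $L\ge131m^2\lambda_m$ and $\mu=1/m$. The dynamics become

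$$x_i^{t+1}=x_i^t+\eta\lambda_i\big(w_i^t-\partial_iF(x^t)\big).$$

**Static attacks.** If $\nabla F(x)=\rho w$, then $2F(x)=\rho\langle w,x\rangle\le66\rho\sqrt{8F(x)}$. Hence $V_{\rm stat}(\rho U)\le2(66\rho)^2$.

**The planning attack.** In stage $k=1,\dots,m$, the attacker uses only $w_k$. In each epoch it raises $x_k$ by $\min\{\eta\lambda_k,k-x_k\}$, until $x_k=k$. We show by induction over epochs that this is feasible and that, during stage $k$,

$$x_i\in[i/2,i]\ \ (i<k),\qquad x_k\in[0,k],\qquad x_i=0\ \ (i>k).\tag{6}$$

Assume (6) holds so far. Then $\|x\|_*\ge2\|x\|_\infty$, because $a_{k-1}(x)\ge2k$ for $k\ge2$, and $a_1(x)=8x_1$ for $k=1$. For $j>k$ we have $a_j(x)\le\frac k{k+1}\|x\|_*$. By (5), only $a_1,\dots,a_k$ can have positive coefficients.

If $a_j$ has a positive coefficient, then $r<a_j(x)\le8j$, so its entries are at most $64/r$. The coefficients sum to $r$. Hence $0\le\partial_iF\le65$ for $i\le k$, and $\partial_iF=0$ for $i>k$. The required $w_k$ thus lies in $[0,66]$.

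The steps of stage $k$ sum to at most $(k+1)/\lambda_k$. After stage $i$, the coordinate $x_i$ never rises, and it falls by at most

$$65\lambda_i\sum_{k>i}\frac{k+1}{\lambda_k}\le\frac{260\,i}{1000}<\frac i2.$$

This preserves (6).

At the end, $a_m(x)\ge2m$, so $F(x)\ge m^2/2$. Therefore $\rho(f,U)\ge m/132$. The construction needs only $\kappa\ge C^m$ for an absolute $C$. Take $m=\min\{d,\lfloor\log_C\kappa\rfloor\}$ and pad the remaining coordinates with a quadratic. When $m=0$, any quadratic instance with $U\ne\{0\}$ has exchange rate at least 1, which suffices. This completes Theorem 1(b).

### B.5 General strongly convex losses

Let $b=\max_{u\in U}\|u\|$. Inequality (2) and $\|\nabla f\|^2\ge2\mu f$ give $V_{\rm plan}\le b^2/(2\mu)$. Smoothness gives $V_{\rm stat}(\rho U)\ge\rho^2b^2/(2L)$. Thus $\rho(f,U)\le\sqrt\kappa$.

For the lower bound, let $\mu=1/200$, $\Lambda\ge1$, $U=[-1,1]\times\{0\}$, and

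$$f(x,y)=\tfrac12(x-y)^2+\tfrac\mu2(x^2+y^2)+\tfrac\Lambda2(|x|-1)_+^2.$$

Take $L=\Lambda+3$. Play $u=(1,0)$ for $H$ epochs, where $\eta H\in[1/2,1]$. While $|x|\le1$, the variables $s=x+y$ and $z=x-y$ evolve by

$$s\leftarrow s+\eta(1-\mu s),\qquad z\leftarrow z+\eta\big(1-(2+\mu)z\big).$$

Both lie in $[0,\eta t]$, so indeed $|x|\le1$ throughout. Finally $z\ge(1-e^{-1})/(2+\mu)>0.3$, which gives $V_{\rm plan}\ge0.045$.

At a point with $\nabla f\in\rho U$, the coordinate $y$ minimizes $f(x,\cdot)$, and $\Lambda(|x|-1)_+\le\rho$. Therefore

$$V_{\rm stat}(\rho U)\le\mu(1+\rho/\Lambda)^2+\rho^2/(2\Lambda).$$

This is below $0.03$ when $\rho=\sqrt\Lambda/5$. Since $\kappa=200(\Lambda+3)$, Theorem 1(c) follows. Extra coordinates and bounded $\kappa$ are handled as in B.4. ∎

## C Proof of Theorem 2

**Lemma 4.** *Under the conditions of Theorem 2(a), $U-U\supseteq\frac{\epsilon\sigma}2A^{1/2}\mathbb B$.*

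*Proof.* Fix $b\in\epsilon\sigma A^{1/2}\mathbb B$. The laws $P_0=\mathcal N(0,\sigma^2A)$ and $P_1=\mathcal N(b,\sigma^2A)$ are within total variation distance $\epsilon/2$. Hence there are laws $Q_0,Q_1$ with

$$(1-\tfrac\epsilon2)P_0+\tfrac\epsilon2Q_0=(1-\tfrac\epsilon2)P_1+\tfrac\epsilon2Q_1.$$

When the benign law is $P_i$, let the attackers draw $B\sim\mathrm{Bin}(K,\epsilon/2)$. Then $\min\{B,M\}$ of them send samples from $Q_i$, and the others send samples from $P_i$. The shuffled messages are within total variation distance $q=\Pr(B>M)\le e^{-M/6}$ of independent samples from the common mixture.

The outputs $G_0,G_1$ can therefore be coupled to agree outside an event $E$ of probability at most $2q$. By translation equivariance, $u_0=-\mathbb EG_0$ and $u_1=b-\mathbb EG_1$ belong to $U$. Moreover,

$$u_1-u_0=(1-\Pr E)\,b-\mathbb E\big[(G_1-b-G_0)\mathbf 1_E\big].$$

By Cauchy–Schwarz, the last term has norm at most $2\nu\sqrt{2q}$. The condition on $M$ makes this at most $\epsilon\sigma\sqrt\mu/4$, and it also gives $2q\le1/4$. Optimizing over $b$, we obtain $h_{U-U}(v)\ge\frac{\epsilon\sigma}2\|A^{1/2}v\|$ for all $v$. ∎

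**Part (a).** Scale the attack of Lemma 2 by $\epsilon\sigma/2$. By Lemma 4, it is the difference of two feasible attacks. By linearity, one of them achieves $\|A^{1/2}\theta^H\|\ge\epsilon\sigma\sqrt{N(A)}/24$. Similarly, some $u\in U$ has $\|A^{-1/2}u\|\ge\epsilon\sigma/4$. These give the two bounds.

**Part (b).** Whiten the messages to $z_k=(\sigma^2A)^{-1/2}g_k$. Let $\widehat z$ be the lexicographically first minimizer of

$$D(z)=\sup_{\|v\|=1}\big|\operatorname{median}_k\langle v,z_k-z\rangle\big|,$$

and output $(\sigma^2A)^{1/2}\widehat z$. If $z_0$ is the benign mean, then $\|\widehat z-z_0\|\le D(\widehat z)+D(z_0)\le2D(z_0)$.

If a median exceeds a threshold, so does a fraction at least $1/2-\epsilon$ of the benign projections. The uniform law of large numbers for half-spaces therefore gives $D(z_0)\le\Phi^{-1}(1/2+\epsilon)+o_P(1)$, uniformly over attacks. Here $\Phi$ is the standard normal distribution function.

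By Markov's inequality, $D(z_0)$ is also at most four times the benign average of $\|z_k-z_0\|$, which is bounded in $L^2$. Thus $\nu$ is bounded independently of $K$, and $\mathbb ED(z_0)=O(\epsilon)$ for large $K$. This gives $V_{\rm stat}=O(\epsilon^2\sigma^2)$, and Lemma 2 bounds $V_{\rm plan}$. ∎

## D Proof of Theorem 3

**Upper bound.** Whenever $f(\theta)>V_{\rm stat}(\rho^*U)$, the gradient $g=\nabla f(\theta)$ has $\|g\|_U>\rho^*$. Hence $h_U(g)<\|g\|^2$, and

$$\frac d{dt}f\le-\|g\|^2+h_U(g)<0.$$

The trajectory cannot rise above this level.

**Lower bound.** Scale a maximizer in the definition of $\rho^*$ so that $h_U(g)=\|g\|^2$, and then shrink it slightly. This gives $g$ with $\|g\|_U>\rho$ and $h_U(g)>\|g\|^2$. Choose $v$ with $h_U(v)=1$ and $\langle v,g\rangle=\|g\|_U$. Let $P$ be the orthogonal projection onto $v^\perp$.

Let $\psi_\zeta$ be the Huber function with $\psi_\zeta(0)=0$ and $\psi_\zeta'(s)=\max\{-1,\min\{1,s/\zeta\}\}$. The loss

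$$f(\theta)=\psi_\zeta(\langle g,\theta\rangle)+\frac1{2\zeta}(\|P\theta\|-1)_+^2$$

is smooth, convex and coercive.

Suppose $\nabla f(\theta)\in\rho U$. Taking the inner product with $v$ gives $|\psi_\zeta'|<1$, so the first term is at most $\zeta/2$. The gradient of the second term has norm at most $\|g\|+\rho\max_U\|u\|$, so that term is $O(\zeta)$. Thus $V_{\rm stat}(\rho U)=O(\zeta)$.

Now play a vector $u\in U$ with $\langle u,g\rangle=h_U(g)$, starting from the origin. The second term stays zero for time at least $1/(\|g\|+\|u\|)$. During that time, $\langle g,\theta\rangle$ grows at rate at least $h_U(g)-\|g\|^2>0$. Hence $V_{\rm plan}$ stays bounded away from zero as $\zeta\to0$. ∎

## E Proofs of Theorems 4 and 5

### E.1 Three defenses

**Part (a).** Sum (3) with $z=0$, and apply (4) with $\rho=p$. The average loss $\bar f$ of $\theta^1,\dots,\theta^H$ satisfies

$$\bar f\le\frac1H\sum_t\langle u_t,\theta^{t+1}\rangle\le\frac{\bar f}p+\frac{p-1}pV_{\rm stat}(pU).$$

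Thus $\bar f\le V_{\rm stat}(pU)$, and Jensen's inequality finishes the proof.

**Part (b).** Use $\theta^{t+1}=\theta^t-r_t/L$, where $r_t=G^t-\Pi_UG^t$. Since $-u_t\in U$, the projection inequality gives

$$\langle\nabla f(\theta^t),r_t\rangle=\|r_t\|^2+\langle\Pi_UG^t+u_t,r_t\rangle\ge\|r_t\|^2.$$

Each epoch therefore lowers the loss by at least $\|r_t\|^2/(2L)$. Within the stated number of epochs, some $\|r_t\|\le\gamma$. At that epoch $\nabla f(\theta^t)\in2U+\gamma\mathbb B$, and the loss never rises afterwards.

**Part (c).** Broadcast every point of a $\gamma/(2L)$-net of $R\mathbb B$. Interpolate the answers with a partition of unity subordinate to the balls of radius $\gamma/L$ around the net points. By smoothness of $f$ and convexity of $U$, the resulting continuous field satisfies

$$\widehat G(\theta)\in\nabla f(\theta)-U+\gamma\mathbb B.$$

On the boundary sphere, $\langle\widehat G(\theta),\theta\rangle\ge0$. By Brouwer's theorem, $\widehat G$ has a zero. At that zero, $\nabla f\in U+\gamma\mathbb B$, and the server outputs it. ∎

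### E.2 The exponential lower bound

We use Babichenko's randomized version [22] of the lower bound of [21].

**Lemma 5** ([22])**.** *There are constants $\lambda\ge1$, $\epsilon_0\in(0,1)$ and $c_0>0$ with the following property for large $m$. Consider maps $\Psi_0:[0,1]^m\to[0,1]^m$ that are $\lambda$-Lipschitz in $\ell_\infty$. Every randomized algorithm making at most $2^{c_0m}$ value queries fails on some such map, with probability at least $1/2$, to output $y$ with $\|\Psi_0(y)-y\|_\infty\le\epsilon_0$.*

**Two FL systems.** Write $d=2m$ and $\theta=(x,y)$. Fix a small $\zeta>0$, and put $B=m\lambda+2$. Extend $\Psi_0$ to $\mathbb R^m$ by first projecting onto the cube. Mollify it at scale $\zeta/\lambda$ to obtain a smooth $\lambda$-Lipschitz map $\Psi$ into the cube with $\|\Psi-\Psi_0\|_\infty\le\zeta$.

With $\psi_1$ the Huber function of Appendix D, let

$$\psi(z)=\sum_j\psi_1(z_j),\qquad W(\theta)=\frac1{2\zeta}\operatorname{dist}(\theta,[0,1]^d)^2.$$

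Define

$$\begin{aligned}f_1&=\psi(x-\Psi(y))+W,&U_1&=[-\zeta,\zeta]^m\times[-B,B]^m,\\f_2&=\psi(y-x)+W,&U_2&=[-B,B]^m\times[-\zeta,\zeta]^m.\end{aligned}$$

Both losses are coercive, have minimum zero, and are $\mathrm{poly}(m,1/\zeta)$-smooth. By Appendix B.1, both boxes are realized by the median with one attacker.

**Static attacks are harmless.** Suppose $\nabla f_i(\theta)\in\rho U_i$ and $\rho\zeta<1$. Every coordinate of $\nabla(f_i-W)$ has magnitude at most $B$, so $\|\nabla W\|_\infty\le2\rho B$. Thus each coordinate of $\theta$ is within $2\rho B\zeta$ of $[0,1]$, and $W\le4m\rho^2B^2\zeta$.

For $i=1$, we have $|\psi_1'(x_j-\Psi_j(y))+\partial_{x_j}W|\le\rho\zeta$. The two terms cannot have opposite signs, because $\Psi_j(y)\in[0,1]$. Hence $|x_j-\Psi_j(y)|\le\rho\zeta$.

For $i=2$, we have $|\psi_1'(y_j-x_j)+\partial_{y_j}W|\le\rho\zeta$. If the two terms have opposite signs, then $y_j$ lies between $x_j$ and $[0,1]$. Otherwise $|y_j-x_j|\le\rho\zeta$. In either case, $|y_j-x_j|\le2\rho B\zeta$.

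We can therefore choose $\zeta=1/\mathrm{poly}(d,\rho,1/\delta)$, with $\zeta\le\epsilon_0/5$, so that $V_{\rm stat}(\rho U_i)\le\delta$ in both systems.

**A planner makes the systems indistinguishable.** Let

$$G(x,y)=\big(\nabla\psi(x-\Psi_0(y)),\ \nabla\psi(y-x)\big)+\nabla W(x,y).$$

The function $\psi_1'$ is 1-Lipschitz and bounded by 1. Hence $\nabla f_i(\theta)-G(\theta)\in U_i$ for all $\theta$ and both $i$. In either system, the attacker can make the aggregate equal $G(\theta^t)$ in every epoch. The output $\widehat\theta=(x,y)$ then has the same law in both systems. Each epoch can be simulated with one query to $\Psi_0$.

Suppose $f_1(\widehat\theta)+f_2(\widehat\theta)\le\epsilon_0^2/50$. Then $\|x-\Psi(y)\|_\infty$, $\|y-x\|_\infty$, and the distance from $y$ to the cube are each at most $\epsilon_0/5$. The projection $\bar y$ of $y$ onto the cube therefore satisfies

$$\|\Psi_0(\bar y)-\bar y\|_\infty\le3\epsilon_0/5+\zeta\le\epsilon_0.$$

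By Lemma 5, for a defense using at most $2^{c_0m}$ epochs, there is a map $\Psi_0$ for which this fails with probability at least $1/2$. For that map,

$$\mathbb Ef_1(\widehat\theta)+\mathbb Ef_2(\widehat\theta)\ge\epsilon_0^2/100.$$

One of the two systems has expected loss at least $\epsilon_0^2/200$. Taking $c=\min\{c_0/2,\epsilon_0^2/200\}$ proves Theorem 5. ∎
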